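\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*), ref=(\roman*)}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title[Limits of position feedback for controlled Lagrangians]{Limits of position feedback in the theory of controlled Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Farr\'e Puiggal\'i and Bloch found stabilizing controls that depend only on position and give a Lagrangian closed loop. Their systems have a flat kinetic energy metric. We study curved metrics, allowing any regular time-independent controlled Lagrangian.
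On a surface of nonvanishing curvature we determine, away from isolated points, all positional forces with nonvanishing curl for which Newton's equations are locally variational.
We then consider two degrees of freedom, an analytic metric with a cyclic variable, and a linearly controllable equilibrium that potential shaping cannot stabilize. Here stabilization by position feedback with a convex Lagrangian is possible if and only if the metric is flat.
If no cyclic variable is required, flatness is not necessary: we construct curved inverted pendula that are stabilized with a Lagrangian containing logarithms of the velocities, and with no Lagrangian polynomial in the velocities.
Finally, for a generic metric in dimension at least three, every position feedback with a variational closed loop is potential shaping. The same holds in dimension two for convex Lagrangians near an equilibrium.

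\vspace{3mm}

\textbf{Keywords:} controlled Lagrangians, Helmholtz conditions, position feedback, curl forces

\vspace{3mm}

\textbf{2020 Mathematics Subject Classification:} 49N45, 70H03, 70Q05, 93D15
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an equilibrium of an underactuated mechanical system is to be stabilized, and that only positions can be measured. The method of controlled Lagrangians \cite{BLM} looks for a feedback under which the system is again Lagrangian, so that the new energy serves as a Lyapunov function. With one degree of underactuation, linear controllability is enough for the method to succeed \cite{Chang}, but the controls generally involve the velocities.

Using the Helmholtz conditions, Farr\'e Puiggal\'i and Bloch \cite{FB} found a class of systems for which the kinetic energy can be shaped by a control that does not involve them. In this paper we ask how much larger that class can be made if the controlled Lagrangian is left completely free.

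We begin by fixing the setting and recalling the form that the Helmholtz conditions take in it. We then describe the results and their relation to earlier work. All statements are local, and all objects are smooth unless they are said to be analytic.

\subsection{Controlled Lagrangians and position feedback}

Let $Q$ be an $n$-dimensional manifold with kinetic energy metric $g$, Levi-Civita connection $\nabla$ and potential energy $V$. The control forces form a subbundle of $T^*Q$. A \textbf{position feedback} is a section $u$ of this subbundle. The closed loop is given by Newton's equations
\begin{equation}\label{newton}
\nabla_{\dot q}\dot q=F(q)\,,\qquad F^\flat=-dV+u\,.
\end{equation}
We call the feedback \textbf{potential shaping} if $dF^\flat=0$.

A \textbf{Lagrangian} for \eqref{newton} on an open set $\Omega\subset TQ$ is a function $L(q,v)$ whose Hessian $h=(\partial^2L/\partial v^i\partial v^j)$ is nondegenerate and whose Euler--Lagrange equations are equivalent to \eqref{newton}. We say that $L$ is \textbf{convex} if $h$ is positive definite. If the energy of $L$ has a local minimum at $(q_0,0)$, then $L$ is convex near that point, since $h(q_0,0)$ is also the Hessian of the energy with respect to $v$.

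Let $dV(q_0)=0$ and $u(q_0)=0$. The linearization of \eqref{newton} is $\ddot q=Bq$ with $B=\nabla F(q_0)$, so the equilibrium is unstable if $B$ has a positive eigenvalue. If $e$ is a vector field annihilated by the control forces, then $F^\flat(e)=-dV(e)$. Differentiating at $q_0$ gives
\begin{equation}\label{row}
g(Bv,e)=-\Hess V(v,e)\qquad\text{for all } v\in T_{q_0}Q\,.
\end{equation}
For potential shaping $B$ is symmetric. If it has no positive eigenvalue and $g(Be,e)\geq0$, then $Be=0$. Therefore
\begin{equation}\label{fail}
\left.\begin{array}{c} B\text{ symmetric},\\ \Hess V(e,e)\leq0,\quad \Hess V(\cdot,e)\neq0\end{array}\right\}
\ \Longrightarrow\ B\text{ has a positive eigenvalue}.
\end{equation}

In \cite[Theorem 3.1 and Proposition 3.2]{FB} there is one unactuated variable $x$, and
\begin{equation}\label{class}
g=g_{11}(x)\,dx^2+2g_{1a}(x)\,dx\,d\theta^a+g_{ab}(x)\,d\theta^ad\theta^b\,.
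\end{equation}
A position feedback with a mechanical controlled Lagrangian is obtained there under

\textit{Assumption SM2}: $(g_{ab})$ is constant.

\noindent This feedback stabilizes the inverted pendulum on a cart, which is out of reach of potential shaping. If we replace $\theta^a$ by $\theta^a+\int g^{ab}g_{1b}\,dx$ and reparametrize $x$, then \eqref{class} becomes
\begin{equation}\label{normal}
g=dr^2+g_{ab}(r)\,d\theta^ad\theta^b\,.
\end{equation}
In particular SM2 makes the metric flat.

\subsection{The Helmholtz conditions for Newton's equations}

The Hessian of a Lagrangian satisfies the Helmholtz conditions \cite{Douglas,CSMBP}. We will need two of them, which for \eqref{newton} read as follows:

\textit{Condition H1}: $h(q(t),\dot q(t))$ is $\nabla$-parallel along every solution,

\textit{Condition H2}: $h(\Phi\,\cdot\,,\cdot)$ is symmetric, where $\Phi=R(\cdot,v)v-\nabla F$.

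\noindent Here $R$ is the curvature tensor, with $g(R(\zeta,v)v,\zeta)$ equal to the sectional curvature for orthonormal $\zeta,v$.

If $h$ does not depend on $v$, then H1 says that it is a parallel tensor. On a curved surface it is then a constant multiple of $g$, and only potential shaping is possible. This argument does not apply when $h$ depends on $v$, and we will see that its conclusion is then false.

\subsection{The results and their relationship to earlier work}

In Section \ref{sec:surface} we solve the inverse problem for \eqref{newton} on a surface, where the curvature $K$ and $\curl F$ do not vanish. Away from isolated points, a Lagrangian exists exactly when $F$ is derived from a holomorphic quadratic vector field by formula \eqref{star}. A convex one exists exactly when, in addition, $\curl F/K$ is constant and an explicit inequality holds. None of these Lagrangians is polynomial in the velocities.

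In Section \ref{sec:cyclic} we take $n=2$, an analytic metric of the form \eqref{class}, and a linearly controllable equilibrium that potential shaping cannot stabilize. We prove that stabilization by position feedback with a convex Lagrangian is possible if and only if $g$ is flat. When $g_{22}'$ vanishes at the equilibrium, this condition is exactly SM2.

In Section \ref{sec:higher} we take $n\geq3$. For a generic metric, and also for a generic metric of the form \eqref{normal}, we prove that a Lagrangian exists only if $dF^\flat=0$.

In Section \ref{sec:examples} we apply the obstruction to four standard systems. We also construct curved inverted pendula for which position feedback does succeed, so the symmetry assumption of Section \ref{sec:cyclic} cannot be removed.

The idea of differentiating H2 along solutions is due to Douglas \cite{Douglas}. His classification was applied to stabilization in \cite{FM}, again under SM2. In Euclidean space, Hamiltonian forces with nonzero curl were studied by Berry and Shukla \cite{BS}, and Yip and Cheung \cite{YC} treated Hamiltonians that need not be polynomial. These are the closest predecessors of Section \ref{sec:surface} known to us. They concern accelerations that are independent of the velocity, which for \eqref{newton} is the flat case. Velocity-independent multipliers for positional forces appear in \cite{SMP}, and polynomial integrals for such forces on surfaces in \cite{Kozlov}.

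\section{Two degrees of freedom with nonvanishing curvature}\label{sec:surface}

Let $n=2$ and let $z=\xi+i\eta$ be an isothermal coordinate, so that
\[
g=\lambda|dz|^2\,,\qquad \psi=\log\lambda\,,\qquad K=-2\psi_{z\bar z}/\lambda\,.
\]
We identify a tangent vector with its $dz$ component, writing $w$ for the velocity and $f$ for the force. Then \eqref{newton} becomes
\[
\dot z=w\,,\qquad \dot w=f-\psi_zw^2\,.
\]
We denote the derivative along this flow by $\Gamma$. With $m=f_z+\psi_zf$ we have $\nabla_\zeta F=m\zeta+f_{\bar z}\bar\zeta$ and $\curl F=2\im m$, where $\curl F$ is the ratio of $dF^\flat$ to the area form. Where $K\neq0$ we define
\[
a=\frac{f_{\bar z}}{\psi_{z\bar z}}\,,\qquad \kappa=\frac{\curl F}{K}\,.
\]
Under a holomorphic change of coordinate, $a$ transforms like $w^2$.

\begin{thm}\label{thm:surface}
Assume that $K$ and $\curl F$ vanish nowhere on the coordinate domain $U$.
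\begin{enumerate}
\item Let $L$ be a Lagrangian for \eqref{newton} on a nonempty open set $\Omega\subset TU$, and let $W$ be the projection of $\Omega$ to $U$. Then on $W$
\begin{equation}\label{star}
a_{\bar z}=0\,,\qquad f=\tfrac12a_z+\psi_za\,,
\end{equation}
and $L$ is not polynomial in the velocities on any fibre. If $L$ is convex, then $\kappa$ is locally constant on $W$ and $\lambda|w^2-a|>|\kappa|$ on $\Omega$.
\item Conversely, assume \eqref{star}. The zeros of $a$ are isolated, and near any other point $z$ can be chosen so that $a=1$. Let
\[
G(w)=\tfrac12(1+w)\log(1+w)+\tfrac12(1-w)\log(1-w)\,.
\]
Then, near every point with $w^2\neq1$,
\[
L_0=2\re G(w)+\psi
\]
is a Lagrangian for \eqref{newton}. If $\kappa$ is constant, there is locally a real function $P$ with $P_z=i\kappa\psi_z-\lambda_{\bar z}$, and
\begin{equation}\label{L1}
L_1=\lambda|w|^2+2\kappa\im G(w)-P
\end{equation}
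is a convex Lagrangian near every point with $\lambda|w^2-1|>|\kappa|$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $A=L_{ww}$ and $Z=L_{w\bar w}/\lambda$. Then
\begin{align*}
h(\zeta,\zeta')&=2\re(A\zeta\zeta')+2\lambda Z\re(\zeta\bar\zeta')\,,\\
\Phi\zeta&=-(\psi_{z\bar z}|w|^2+m)\zeta+\psi_{z\bar z}(w^2-a)\bar\zeta\,,
\end{align*}
and convexity means $\lambda Z>|A|$. Parallel vectors satisfy $\dot\zeta=-\psi_zw\zeta$, so H1 becomes
\begin{equation}\label{H1}
\Gamma A=2\psi_zwA\,,\qquad \Gamma Z=0\,.
\end{equation}
Condition H2 becomes $\psi_{z\bar z}\im(A(w^2-a))+\lambda Z\im m=0$, that is,
\begin{equation}\label{H2}
\im\big(A(w^2-a)\big)=\kappa Z\,.
\end{equation}
Since $\kappa\neq0$ and $h\neq0$, the function $A$ has no zeros.

Let $\Gamma'=\Gamma+2\psi_zw$, so that $\Gamma(AT)=A\,\Gamma'T$ for every function $T$. For a function $b$ on $W$ we have
\[
\ell_b:=\Gamma'(w^2-b)=(2f-b_z-2\psi_zb)\,w-b_{\bar z}\,\bar w\,.
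\]
Thus \eqref{star} is the equation $\ell_a=0$. Let $\mu=\Gamma\kappa/\kappa$, which is a real linear form in the velocity. Applying $\Gamma$ to \eqref{H2} and eliminating $Z$, we get
\[
\im(AM)=0\,,\qquad\text{where}\quad M=M_1-\mu w^2\,,\quad M_1=\ell_a+\mu a\,.
\]

Let $T$ be a polynomial in $w,\bar w$ with smooth coefficients on a nonempty open subset of $W$. Call $T$ \emph{admissible} if $\im(AT)=0$ on the part of $\Omega$ above that subset. In this case $T$ and $\Gamma'T$ are both real multiples of $\bar A$, and so
\begin{equation}\label{adm}
\bar T\,\Gamma'T=T\,\overline{\Gamma'T}\,.
\end{equation}
This identity is polynomial in $w,\bar w$, so it holds for all velocities. If $T$ is divisible by a real linear form that is nonzero on each fibre, the quotient is again admissible. We need three facts.

\smallskip
(a) \emph{A nowhere vanishing function $c$ of position is not admissible.}
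Otherwise \eqref{adm} would give $d\arg c=-2\im(\psi_z\,dz)$. But $d\im(\psi_z\,dz)=2\psi_{z\bar z}\,d\xi\wedge d\eta\neq0$.

\smallskip
(b) \emph{If $w^2-b$ is admissible, then $b=a$ and $\ell_a=0$.}
The cubic part of \eqref{adm} is $\bar w^2\ell_b=w^2\bar\ell_b$. The two sides have no monomial in common, so $\ell_b=0$. Hence $b$ is holomorphic and $f=\frac12b_z+\psi_zb$. This gives $f_{\bar z}=\psi_{z\bar z}b$, that is, $b=a$.

\smallskip
(c) \emph{There is no nonempty open set at every point of which $M$ and $\bar M$ are coprime in $\C[w,\bar w]$.}
Suppose there is one. Since $\curl F\neq0$, we may shrink it so that $F$ has no zeros. By \eqref{adm}, $M$ divides $\Gamma'M$, and so $\Gamma M=\alpha M$ for a polynomial $\alpha$ of bounded degree. The coefficients of $\alpha$ are smooth, because multiplication by $M$ is an injective linear map depending smoothly on the point.

It follows that the zero set of $M$ is invariant under the flow. It contains the zero section, and $\Gamma$ is nowhere tangent to the zero section because $F\neq0$. Hence it contains a three-dimensional submanifold. The projection of this submanifold to the surface has an infinite fibre, by the constant rank theorem at a point of maximal rank. This is a contradiction, since coprime polynomials in two variables have finitely many common zeros.

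\smallskip
Now let $W_1=\{d\kappa\neq0\}\subset W$. At a point of $W_1$, the leading form of a nonconstant common factor of $M$ and $\bar M$ divides both $\mu w^2$ and $\mu\bar w^2$. The factor is therefore $\mu-c$ for some $c\in\C$, up to a scalar. The complex line $\mu=c$ is parametrized by $w$, and on it $M=M_1-cw^2$ with $M_1$ affine in $w$. So a common factor exists only if $c=0$ and $M_1$ is a multiple of $\mu$.

The points of $W_1$ where $M_1$ is not a multiple of $\mu$ form an open set, which is empty by (c). Thus $M=-\mu(w^2-b)$ on $W_1$, with $b$ smooth. By (b) and \eqref{H2},
\begin{equation}\label{W1}
\ell_a=0\quad\text{and}\quad Z=0\qquad\text{above } W_1\,.
\end{equation}

Let $W_0$ be the interior of $W\setminus W_1$. There $M=\ell_a$, which we view as a real linear map $\C\to\C$. Where it has rank two, it is coprime to its conjugate. By (c) its rank is therefore at most one throughout $W_0$. Near a point of rank one it would be the product of a nowhere vanishing function and a nonzero real linear form, contradicting (a). Hence $\ell_a=0$ on $W_0$. Since $W_0\cup W_1$ is dense in $W$, we obtain \eqref{star}.

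If $L$ is convex, then $Z>0$, so $W_1$ is empty by \eqref{W1}. Moreover \eqref{H2} gives $0<|\kappa|Z\leq|A||w^2-a|<\lambda Z|w^2-a|$.

Finally, suppose that on some fibre $L$ is a polynomial, necessarily of degree $d\geq2$. Equation \eqref{H2} reads
\[
(w^2-a)L_{ww}-(\bar w^2-\bar a)L_{\bar w\bar w}=2i\kappa\lambda^{-1}L_{w\bar w}\,.
\]
The operator $w^2\partial_w^2-\bar w^2\partial_{\bar w}^2$ multiplies $w^j\bar w^k$ by $(j-k)(j+k-1)$. So the leading form of $L$ is $c(w\bar w)^k$, with $2k=d$ and $c\neq0$. The coefficient of $(w\bar w)^{k-1}$ is then $0$ on the left and $2i\kappa ck^2/\lambda\neq0$ on the right, a contradiction.

\smallskip
(ii) The holomorphic function $a$ does not vanish on any open set, since $F$ would vanish there too. Equations \eqref{star} are invariant under holomorphic changes of coordinate. In the coordinate $\int dz/\sqrt a$ we have $a=1$ and $f=\psi_z$, so that
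\begin{equation}\label{model}
\dot w=\psi_z(1-w^2)\,.
\end{equation}
In this coordinate $m=\lambda_{zz}/\lambda$, and the definition of $\kappa$ becomes $\kappa\psi_{z\bar z}+\im\lambda_{zz}=0$, or equivalently
\begin{equation}\label{pde}
2\lambda_{\xi\eta}=\kappa\,(\psi_{\xi\xi}+\psi_{\eta\eta})\,.
\end{equation}

For real $L$, the Euler--Lagrange equations are equivalent to $\frac{d}{dt}L_w=L_z$. Since $G''=1/(1-w^2)$, the function $L_0$ has nondegenerate Hessian and gives \eqref{model}.

For constant $\kappa$, a real function $P$ exists locally if and only if $\partial_{\bar z}(i\kappa\psi_z-\lambda_{\bar z})$ is real, and this is \eqref{pde}. Along solutions of \eqref{model},
\begin{align*}
\frac{d}{dt}\frac{\partial L_1}{\partial w}-\frac{\partial L_1}{\partial z}
&=\lambda\dot{\bar w}+\lambda_{\bar z}\bar w^2-\frac{i\kappa\dot w}{1-w^2}+P_z\\
&=\lambda_{\bar z}-i\kappa\psi_z+P_z=0\,.
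\end{align*}
For $L_1$ we have $A=-i\kappa/(1-w^2)$ and $Z=1$, which gives the stated region of convexity.
\end{proof}

\begin{remark}
Any holomorphic function $a$ defines a force by \eqref{star}, and its curl at a given point can be made nonzero by the choice of $a_{zz}$. So every curved surface carries, locally, an infinite-dimensional family of nonconservative variational forces. It is convexity that restricts the metric. An explicit convex case is
\[
g=\frac{d\xi^2+d\eta^2}{\xi}\,,\qquad F=\frac{\eta}{2\xi}\,\partial_\xi\,,\qquad \xi>0\,.
\]
Here $a=iz$ and $\kappa=1$, and there is a convex Lagrangian near every state of rest with $\eta\neq0$.
\end{remark}

\begin{cor}\label{cor:const}
Let $K$ be nowhere zero on a connected coordinate domain $U$. If \eqref{newton} has a convex Lagrangian near the zero section of $TU$, then $\kappa$ is constant on $U$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:surface}, $d\kappa=0$ wherever $\kappa\neq0$. Hence $d(\kappa^2)=0$ on $U$.
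\end{proof}

\begin{cor}\label{cor:generic}
In the space of $6$-jets at $q_0$ of metrics on a surface, there is a closed semialgebraic set of codimension at least three with the following property. Suppose that the jet of $g$ lies outside this set and that $K(q_0)\neq0$. If $F(q_0)=0$ and \eqref{newton} has a convex Lagrangian near $(q_0,0)$, then $dF^\flat=0$ near $q_0$.
\end{cor}

\begin{proof}
By Corollary \ref{cor:const}, $\kappa$ is constant near $q_0$. Suppose that $\kappa\neq0$. Then \eqref{star} holds, and $a(q_0)\neq0$ because $\lambda|a|>|\kappa|$. The pair $(a/\kappa,f/\kappa)$ also satisfies \eqref{star}, and for this pair the ratio of curl to curvature is $1$. So in a suitable coordinate centred at $q_0$ we have $2\lambda_{\xi\eta}=\psi_{\xi\xi}+\psi_{\eta\eta}$ and $d\lambda(0)=0$.

The equation can be solved for $\lambda_{\eta\eta}$. Hence the $6$-jet of $\lambda$ is a rational function of the $13$ numbers $\partial_\xi^j\lambda(0)$, $0\leq j\leq6$, and $\partial_\xi^j\partial_\eta\lambda(0)$, $0\leq j\leq5$, two of which vanish. The $7$-jet of the coordinate has $70$ parameters. The $6$-jet of $g$ thus lies in the image of a rational map in $81$ variables, inside a space of dimension $3\cdot28=84$. We take the closure of this image.
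\end{proof}

\section{Two degrees of freedom with a cyclic variable}\label{sec:cyclic}

Consider now
\[
g=g_{11}(x)\,dx^2+2g_{12}(x)\,dx\,d\theta+g_{22}(x)\,d\theta^2
\]
with analytic coefficients. The potential $V(x,\theta)$ has a critical point at $q_0=(0,0)$ and need not be invariant. The control forces form an arbitrary line subbundle of $T^*Q$. Let $e,Y$ be an orthonormal frame with $e$ annihilated by the control forces. At $q_0$ we assume

\textit{Assumption A1}: $\Hess V(e,e)\leq0$,

\textit{Assumption A2}: $\Hess V(e,Y)\neq0$.

\noindent Assumption A2 is linear controllability. By \eqref{fail}, A1 then rules out stabilization by potential shaping.

\begin{thm}\label{thm:cyclic}
For such a system, under A1 and A2, the following are equivalent:
\begin{enumerate}
\item $g$ is flat near $q_0$;
\item for some position feedback with $u(q_0)=0$, the closed loop has a Lagrangian of mechanical type whose energy has a nondegenerate minimum at $(q_0,0)$;
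\item for some position feedback with $u(q_0)=0$, the closed loop has a convex Lagrangian near $(q_0,0)$ and $B$ has no positive eigenvalue.
\end{enumerate}
If $g_{22}'(0)=0$, they are equivalent to SM2. For the implication from {\rm(iii)} to {\rm(i)}, A2 may be weakened to $\Hess V(\cdot,e)\neq0$.
\end{thm}

We will use the isothermal coordinates centred at $q_0$ given by
\[
d\xi=\frac{\sqrt{g_{11}g_{22}-g_{12}^2}}{g_{22}}\,dx\,,\qquad d\eta=d\theta+\frac{g_{12}}{g_{22}}\,dx\,.
\]
Then $\lambda=g_{22}$ depends only on $\xi$, and $K=-\psi''/(2\lambda)$. Primes denote $d/d\xi$ on $\lambda$ and $\psi$, and $d/dz$ on holomorphic functions. A force satisfying \eqref{star} has $f=\frac12(a'+\psi'a)$, and the equation $\curl F=\kappa K$ becomes
\begin{equation}\label{E}
\im\,(2\lambda a''+3\lambda'a'+\lambda''a)=-\kappa\psi''\,.
\end{equation}
The following lemma is proved in Appendix \ref{appendix}.

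\begin{lem}\label{lem:affine}
Let $\psi''$ be nowhere zero on an open coordinate rectangle. If a holomorphic function $a$ satisfies \eqref{E} there with a constant $\kappa\neq0$, then $a=\alpha+i\beta+i\gamma z$ for real constants $\alpha,\beta,\gamma$.
\end{lem}

For a function of this form, \eqref{E} reduces to
\begin{equation}\label{O}
3\gamma\lambda'+(\beta+\gamma\xi)\lambda''=-\kappa\psi''\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cyclic}]
Statement (ii) gives Lyapunov stability, so it implies (iii).

Assume (iii), and suppose that $g$ is not flat near $q_0$. By analyticity, $\psi''$ has no zeros on $U=(0,\delta)\times(-\delta,\delta)$ for small $\delta$. By Corollary \ref{cor:const}, $\kappa$ is constant on $U$. If $\kappa=0$, then $B$ is symmetric by continuity, and \eqref{fail} contradicts (iii). So $\kappa\neq0$, and Theorem \ref{thm:surface} and Lemma \ref{lem:affine} give
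\[
2F=\psi'(\xi)(\alpha-\gamma\eta)\,\partial_\xi+\big(\gamma+\psi'(\xi)(\beta+\gamma\xi)\big)\,\partial_\eta\qquad\text{on } U\,.
\]
By continuity this formula also gives the value and the first derivatives of $F$ at $q_0$. From $F(q_0)=0$ we get
\[
\alpha\psi'(0)=0\,,\qquad \gamma+\beta\psi'(0)=0\,.
\]

Suppose that $\psi'(0)=0$. Then $\gamma=0$, and \eqref{O} shows that $\beta\lambda+\kappa\log\lambda$ is affine on $[0,\delta)$. Its derivative vanishes at $0$, so it is constant. Since $\kappa\neq0$, this forces $\lambda$ to be constant, a contradiction.

Hence $\psi'(0)\neq0$ and $\alpha=0$, so the trace of $B$ is $\frac12\alpha\psi''(0)=0$. By H2 at $(q_0,0)$, $B$ is self-adjoint for the positive definite form $h(q_0,0)$. It is therefore diagonalizable with real eigenvalues. It is nonzero by \eqref{row}, so it has a positive eigenvalue. This contradiction proves (i).

Now assume (i). We solve the usual first order equation for the shaped potential, as in \cite{Chang}. Take Cartesian coordinates centred at $q_0$. In the basis $e,Y$, equation \eqref{row} prescribes only the first row of $B$. By A2 we can choose the second row so that $B$ has eigenvalues $-1$ and $-2$. Let $h$ be a constant inner product for which the eigenvectors are orthogonal. Then $P_2(q)=-\frac12h(Bq,q)$ is positive definite.

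Define a nowhere vanishing vector field $X$ by $h(X,\cdot)=g(e,\cdot)$. By \eqref{row}, $dV(e)-dP_2(X)=O(|q|^2)$. Solve
\[
dP_3(X)=dV(e)-dP_2(X)
\]
with $P_3=0$ on a line through $q_0$ transverse to $X$. Then $P_3=O(|q|^3)$. The Lagrangian $\frac12h(v,v)-P_2-P_3$ gives equations $\ddot q=F(q)$ with $g(F,e)=h(X,F)=-dV(e)$. So $u=F^\flat+dV$ is a position feedback, and (ii) holds.

Finally, $g$ is flat if and only if $\log g_{22}$ is affine in $\xi$. If $g_{22}'(0)=0$, this means that $g_{22}$ is constant.
\end{proof}

\begin{remark}
Under SM2, the solution $\tau=k\sqrt{g_{11}g_{22}-g_{12}^2}$ of \cite{FB} satisfies $\tau\,dx=kg_{22}\,d\xi$. It is thus the differential of a linear function in the Cartesian coordinates of the flat metric.
\end{remark}

\section{Arbitrary dimension greater than two}\label{sec:higher}

Let $n\geq3$ and fix $q\in Q$. Identify $T_qQ$ with $\R^n$ by an orthonormal basis, and extend $g$ to a complex bilinear form $\langle\cdot,\cdot\rangle$ on $\C^n$. For $v\in\C^n\setminus\{0\}$, let $\mathcal S_v$ be the space of complex symmetric matrices that annihilate $v$. It has dimension $n(n-1)/2$ and is spanned by the matrices $y\otimes y$ with $y\in v^\perp$.

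Let $R_k(v)$ be the $k$-th covariant derivative of $R(\cdot,v)v$ along the geodesic with initial velocity $v$. It is a homogeneous polynomial of degree $k+2$ in $v$, so it extends to complex $v$, and $R_k(v)\in\mathcal S_v$. Let $\Sigma_N\subset\PP^{n-1}(\C)$ be the algebraic set of those $[v]$ for which $R_0(v),\dots,R_N(v)$ do not span $\mathcal S_v$.

\textit{Assumption $J_N$}: $\Sigma_N$ has codimension at least two, or is empty.

\begin{thm}\label{thm:higher}
Let $n\geq3$, and assume that $J_N$ holds at $q$ for some $N$. If \eqref{newton} has a Lagrangian, convex or not, on an open set that meets $T_qQ$, then $dF^\flat=0$ at $q$.
\end{thm}

\begin{proof}
Let $\Phi_k$ be the $k$-th covariant derivative of $\Phi$ along solutions of \eqref{newton}. This derivative is the sum of the derivative along geodesics, which raises the degree in $v$ by one, and the vertical derivative along $F$, which lowers it by one. So at $q$
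\[
\Phi_k=R_k-B_k+(\text{terms of degree at most } k-2)\,,
\]
where $B_k$ is homogeneous of degree $k$ and $B_0=\nabla F(q)$. We have to show that $B_0$ is symmetric.

Consider the linear conditions on a symmetric matrix $H$ that $H\Phi_k$ be symmetric for $0\leq k\leq N$. By H1 and H2 they have the nonzero solution $h(q,v)$ for all $v$ in a nonempty open set. They therefore have a nonzero solution over the field $\R(v)$, and hence a nonzero polynomial solution. Write it as a sum of homogeneous parts $H_d+H_{d-1}+\cdots$, with $H_d\neq0$. The terms of degrees $d+k+2$ and $d+k$ show that
\begin{equation}\label{two}
H_dR_k\quad\text{and}\quad H_{d-2}R_k-H_dB_k\qquad\text{are symmetric.}
\end{equation}

For real $v$ with $[v]\notin\Sigma_N$, the first condition says that $H_d(v)$ commutes with $\mathcal S_v$. So it acts as a scalar $s(v)$ on $v^\perp$ and as a scalar $s'(v)$ on $v$. There are two cases.

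\emph{Case 1: $s\neq0$ on a nonempty open subset of $\R^n$.} There, by \eqref{two}, the symmetric form $X=s^{-1}\langle H_{d-2}\,\cdot\,,\cdot\rangle$ on $v^\perp$ satisfies
\begin{equation}\label{case1}
X(R_k\zeta,\zeta')-X(\zeta,R_k\zeta')=\langle B_k\zeta,\zeta'\rangle-\langle\zeta,B_k\zeta'\rangle
\end{equation}
for all $\zeta,\zeta'\in v^\perp$ and $k\leq N$.

\emph{Case 2: $s=0$ and $s'\neq0$ on a nonempty open subset of $\R^n$.} There we evaluate the second condition in \eqref{two} on the pair $(\zeta,v)$. The vector $X=H_{d-2}v/s'$ satisfies
\begin{equation}\label{case2}
\langle R_k\zeta,X\rangle=\langle B_k\zeta,v\rangle
\end{equation}
for all $\zeta\in v^\perp$ and $k\leq N$.

Let $E_1$ be the vector bundle on $\PP^{n-1}(\C)$ whose fibre consists of the symmetric forms on $v^\perp$ modulo multiples of $\langle\cdot,\cdot\rangle$. Let $E_2$ be the bundle with fibre $\C^n/\C v$. We claim that for every complex $[v]\notin\Sigma_N$, the left-hand sides of \eqref{case1} and \eqref{case2} define injective linear maps on the fibres of $E_1$ and $E_2$ respectively. To compute their kernels we may replace the $R_k$ by all the matrices $y\otimes y$, $y\in v^\perp$.

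An element of the first kernel satisfies
\[
\langle y,\zeta\rangle X(y,\zeta')=\langle y,\zeta'\rangle X(y,\zeta)\qquad\text{for all } y,\zeta,\zeta'\in v^\perp\,.
\]
Since $n\geq3$, there is $y_0\in v^\perp$ with $\langle y_0,y_0\rangle\neq0$. Taking $y=\zeta=y_0$, we see that after subtracting a multiple of $\langle\cdot,\cdot\rangle$ we may assume $X(y_0,\cdot)=0$. Taking $\zeta=y_0$ then gives $X(y,\cdot)=0$ whenever $\langle y,y_0\rangle\neq0$, so $X=0$. An element of the second kernel satisfies $\langle y,y\rangle\langle y,X\rangle=0$ for all $y\in v^\perp$, so $X\in(v^\perp)^\perp=\C v$. This proves the claim.

Off $\Sigma_N$, solvability of either system is thus expressed by the vanishing of minors. In the case at hand these vanish on an open set of real $v$, and hence identically. So the system has a unique solution in the fibre for every complex $v$ with $[v]\notin\Sigma_N$, and this solution is holomorphic in $v$. By uniqueness it is homogeneous, of degree $-2$ in Case 1 and of degree $-1$ in Case 2. It is therefore a section of $E_1(-2)$ or of $E_2(-1)$ over the complement of $\Sigma_N$. By $J_N$ and Hartogs' theorem, it extends to all of $\PP^{n-1}(\C)$.

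These bundles fit into exact sequences
\begin{gather*}
0\to\OO(-3)^{n}\oplus\OO(-2)\to\OO(-2)^{n(n+1)/2}\to E_1(-2)\to0\,,\\
0\to\OO(-2)\to\OO(-1)^n\to E_2(-1)\to0\,.
\end{gather*}
In the first one the kernel is spanned by the symmetric products of $\langle v,\cdot\rangle$ with linear forms, together with $\langle\cdot,\cdot\rangle$. This sum is direct because $\langle\cdot,\cdot\rangle$ has rank $n\geq3$. On $\PP^{n-1}(\C)$ with $n\geq3$ we have $H^0(\OO(j))=0$ for $j<0$ and $H^1(\OO(j))=0$ for all $j$. So neither bundle has a nonzero global section, and the solution is zero.

In Case 1, equation \eqref{case1} with $k=0$ now says that $\langle B_0\,\cdot\,,\cdot\rangle$ is symmetric on every hyperplane. Since any two vectors lie in a hyperplane, $B_0$ is symmetric. In Case 2 we get $\langle B_0\zeta,v\rangle=0$ whenever $\zeta\perp v$, so $B_0$ is scalar.
\end{proof}

\begin{prop}\label{prop:generic}
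For each $n\geq3$ there is an $N$ such that $J_N$ holds on an open dense set of $(N+2)$-jets of metrics at a point. It also holds on an open dense set of $(N+2)$-jets of matrices $(g_{ab}(r))$ in \eqref{normal}.
\end{prop}

\begin{proof}
In coordinates, the coefficients of $R_k$ are polynomials in the $(k+2)$-jet of the metric and in the entries of the inverse metric. The dimension of the fibres of a projective morphism is upper semicontinuous, so $J_N$ is a Zariski open condition on the jet. Both statements follow once we find one metric of the form \eqref{normal} that satisfies $J_N$ for some $N$.

Write $C(r)=(g_{ab}(r))$ and $\nu=n(n-1)/2$, and let $dr(v)=1$. Restriction identifies $\mathcal S_v$ with the symmetric forms on $\ker dr$. For $\zeta\in\ker dr$, the coordinate formula for the curvature gives
\[
\langle R_k(v)\zeta,\zeta\rangle=-\tfrac12C^{(k+2)}(\zeta,\zeta)+(\text{terms involving only } C,\dots,C^{(k+1)})\,.
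\]
Take $N_1=\nu+n-2$. For fixed $v$, $C$ and $C'$, the map
\[
(C'',\dots,C^{(N_1+2)})\longmapsto(R_0(v),\dots,R_{N_1}(v))
\]
is a triangular polynomial automorphism. The $(N_1+1)$-tuples that fail to span $\C^\nu$ have codimension $N_1+2-\nu=n$, while $v$ ranges over an affine space of dimension $n-1$. So, for jets outside a proper algebraic subset, $\Sigma_{N_1}$ is contained in the hyperplane $dr=0$.

Choose a real polynomial $C$ whose jet at $0$ lies outside this subset, with $C(0)$ and $C'(0)$ positive definite. Its jets at nearby values of $r$ also lie outside the subset. Let $q(t)$ be a geodesic starting at $r=0$ with real velocity $v_0\neq0$ such that $dr(v_0)=0$. Since $\ddot r=\frac12C'(\dot\theta,\dot\theta)>0$, we have $\dot r\neq0$ for small $t>0$.

In a parallel frame, $t\mapsto R_0(\dot q(t))$ is an analytic curve in $\mathcal S_{v_0}$ whose $k$-th derivative is $R_k(\dot q(t))$. These derivatives span $\mathcal S_{v_0}$ for small $t>0$, so no nonzero linear functional annihilates the curve. By analyticity, the derivatives at $t=0$ up to some order $N\geq N_1$ also span. Hence at $r=0$ the set $\Sigma_N$ is an algebraic subset of the hyperplane $dr=0$ that omits $[v_0]$, and $J_N$ holds.
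\end{proof}

\begin{cor}\label{cor:higher}
Let $n\geq3$ and let $J_N$ hold at $q_0$. For any potential and any control subbundle, a position feedback whose closed loop has a Lagrangian near $(q_0,0)$ is potential shaping near $q_0$. If also $dV(q_0)=u(q_0)=0$ and $\Hess V(e,e)<0$ for some $e$ annihilated by the control forces, then the equilibrium is unstable.
\end{cor}

\begin{proof}
Since $J_N$ is an open condition, Theorem \ref{thm:higher} applies at all points near $q_0$. The last statement follows from \eqref{fail}.
\end{proof}

\section{Examples}\label{sec:examples}

The first group of examples illustrates the obstruction of Section \ref{sec:cyclic}. The second uses the Lagrangian \eqref{L1} to stabilize systems with a curved metric.

\subsection{Furuta pendulum, acrobot, pendubot, and ball and beam}\label{ex:standard}

Below, all constants are positive and such that the kinetic energy is positive definite. The equilibrium is $x=\theta=0$.

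The Furuta pendulum, with control force along $d\theta$, has
\[
L=\tfrac12\big(\alpha\dot x^2+2\beta\cos(x)\dot x\dot\theta+(\gamma+\alpha\sin^2x)\dot\theta^2\big)-\delta\cos x\,.
\]
Here $e$ is parallel to $\partial_x$, and $V_{xx}=-\delta<0$ at the equilibrium.

For a planar arm with two links, let $\theta$ be the angle of the first link from the upward vertical and $x$ the angle at the elbow. The metric has the form \eqref{class}, with
\[
g_{22}=c_1+c_2+2c_3\cos x\,,\qquad V=c_4\cos\theta+c_5\cos(\theta+x)\,.
\]
The control force is along $d\theta$ for the pendubot and along $dx$ for the acrobot. In both cases $\Hess V$ is negative definite at the equilibrium.

The ball and beam, with control force along $d\theta$, has
\[
L=\tfrac12\big(\dot x^2+(\gamma+x^2)\dot\theta^2\big)-\delta x\sin\theta\,.
\]
Here $V_{xx}=0$ and $V_{x\theta}=\delta$ at the equilibrium.

In all four cases A1 holds, $\Hess V(\cdot,e)\neq0$, $g_{22}'(0)=0$, and $g_{22}$ is not constant. By Theorem \ref{thm:cyclic}, every position feedback that preserves the equilibrium and admits a convex Lagrangian near it leaves the equilibrium linearly unstable.

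\subsection{A curved inverted pendulum on a cart}

For the inverted pendulum on a cart, with pendulum angle $x$ and cart position $\theta$, the potential is $V=\delta\cos x$ with $\delta>0$, and the control force is along $d\theta$. Assumption A2 holds because $g_{12}(0)\neq0$. The next theorem curves the metric of this system while keeping its potential, its control direction and its linearization.

\begin{thm}\label{thm:example}
Let $V(x,\theta)$ be analytic near the origin, with $dV(0)=0$ and $V_{xx}(0)<0$. Let the control force be along $d\theta$, and let $g_0$ be an inner product at the origin for which A2 holds. For every $K_0\neq0$ there is an analytic metric $g$ near the origin, with $g(0)=g_0$ and $K(0)=K_0$, such that:
\begin{enumerate}
\item for some analytic position feedback with $u(0)=0$, the closed loop has an analytic convex Lagrangian whose energy has a nondegenerate minimum at the equilibrium, which is therefore Lyapunov stable;
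\item every position feedback with $u(0)=0$ whose closed loop has, near the equilibrium, a Lagrangian polynomial in the velocities leaves the equilibrium unstable.
\end{enumerate}
\end{thm}

\begin{proof}
As in the proof of Theorem \ref{thm:cyclic}, choose $B$ satisfying \eqref{row} with eigenvalues $-1$ and $-2$. It is not symmetric, by \eqref{fail}. Take a linear complex coordinate $z$ with $g_0=\lambda_0|dz|^2$, and write $B\zeta=m_0\zeta+\nu\bar\zeta$. The eigenvalues of $B$ are $\re m_0\pm\sqrt{|\nu|^2-(\im m_0)^2}$, so
\[
|\nu|>|\im m_0|>0\,.
\]
Multiplying $z$ by a complex constant, we can arrange that $\nu$ is real and $\lambda_0=-2\nu/K_0$. Put $\kappa=-\lambda_0\im m_0/\nu$. Then $0<|\kappa|<\lambda_0$.

Equation \eqref{pde} can be written as
\[
\psi_{\eta\eta}=-\psi_{\xi\xi}+\frac2\kappa\,e^\psi(\psi_{\xi\eta}+\psi_\xi\psi_\eta)\,.
\]
The polynomial $\psi^0=\log\lambda_0+\re(m_0z^2)+\nu|z|^2$ satisfies it at the origin. By the Cauchy--Kovalevskaya theorem there is an analytic solution $\psi$ with the same Cauchy data as $\psi^0$ on $\eta=0$. It has the same $2$-jet as $\psi^0$ at the origin.

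Let $\tilde g=e^\psi|dz|^2$, and let $\tilde F$ be the force with $f=\psi_z$. Then $\tilde g(0)=g_0$, the curvature at the origin is $K_0$, $\tilde F(0)=0$ and $\nabla\tilde F(0)=B$. By Theorem \ref{thm:surface}, $L_1$ is a convex Lagrangian for this pair near the equilibrium, where we use the principal logarithms in $G$.

The function $L_1$ is even in $v$, and its energy is $P+\frac12h(q,0)(v,v)+O(|v|^4)$. At $v=0$ the Euler--Lagrange equations give $dP=-h(\tilde F,\cdot)$. So $dP(0)=0$ and $\Hess P(0)=-h(B\,\cdot\,,\cdot)$. This symmetric form is positive definite because the eigenvalues of $B$ are negative. Thus the energy has a nondegenerate minimum.

It remains to obtain the prescribed potential. Define
\[
\tilde V(x,\theta)=-\int_0^x\tilde g(\tilde F,\partial_x)\,dx\,.
\]
Then $\tilde F^\flat+d\tilde V$ is a multiple of $d\theta$. By \eqref{row}, $\tilde V_x$ and $V_x$ have the same $1$-jet at the origin. The analytic Morse lemma with the parameter $\theta$ gives
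\[
V=U(\theta)-X^2\,,\qquad \tilde V=\tilde U(\theta)-\tilde X^2\,,
\]
where $X$ and $\tilde X$ vanish at the origin and $X_x,\tilde X_x>0$. At the origin $d(V_x)=-2X_x\,dX$, and likewise for $\tilde V$. Hence $dX(0)=d\tilde X(0)$.

The local diffeomorphism $\varphi=(\tilde X,\theta)^{-1}\circ(X,\theta)$ therefore fixes the origin, has derivative equal to the identity there, and preserves $\theta$. It satisfies $\varphi^*\tilde V=V+\tilde U-U$. Put $g=\varphi^*\tilde g$ and $F=\varphi^*\tilde F$. Then $u=F^\flat+dV$ is a multiple of $d\theta$ that vanishes at the origin. The pullback of $L_1$ proves (i).

For (ii), Theorem \ref{thm:surface} shows that a Lagrangian polynomial in the velocities forces $\curl F=0$ near the origin, since $K_0\neq0$. The conclusion follows from \eqref{fail}.
\end{proof}

\section{Conclusions and future directions}

Assumption SM2 in \cite{FB} cannot simply be removed by enlarging the class of controlled Lagrangians. For the systems of Section \ref{sec:cyclic} it can be relaxed to flatness and no further. For $n\geq3$, a generic matrix $(g_{ab})$ leaves only potential shaping. Curvature alone is nevertheless not an obstruction: equation \eqref{pde} produces curved systems that are stabilized by position feedback, and only with Lagrangians that are not polynomial in the velocities.

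Our obstructions concern closed loops that have a Lagrangian. They say nothing about stabilization by other means. We have also not classified the variational forces for $n\geq3$ when $J_N$ fails for every $N$. In particular, we do not know whether a metric with irreducible local holonomy in dimension at least three can carry a nonconservative force with a convex Lagrangian.

\appendix

\section{Proof of Lemma \ref{lem:affine}}\label{appendix}

For $\kappa=0$, equation \eqref{E} is the classical condition for a quadratic integral of the geodesic flow. The special metrics that occur below are the surfaces of revolution with additional quadratic integrals, which go back to Darboux and Koenigs. The device of decomposing the solution space under the symmetry is borrowed from that subject; see for instance \cite{MS}. We have to show that these metrics admit no solution with $\kappa\neq0$.

Let $S$ be the real vector space of holomorphic functions $a$ on the rectangle that satisfy \eqref{E} for some constant $\kappa=\kappa(a)$. With $f=\frac12a_z+\psi_za$ and $m=f_z+\psi_zf$ we have $m-\bar m=i\kappa K$, and
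\begin{gather*}
a_z=2f-2\psi_za\,,\qquad a_{\bar z}=0\,,\qquad f_z=m-\psi_zf\,,\qquad f_{\bar z}=\psi_{z\bar z}a\,,\\
m_{\bar z}=(\psi_{zz\bar z}-\psi_z\psi_{z\bar z})a+3\psi_{z\bar z}f\,,\qquad m_z=\overline{m_{\bar z}}+i\kappa K_z\,.
\end{gather*}
So $a$ is determined by the value of $(a,f,m,\kappa)$ at one point, and $S$ is finite-dimensional.

The operator $D=\partial_\eta$, that is, $Da=ia'$, maps $S$ to itself, and $\kappa(Da)=0$. Write $S=S_0\oplus S_1$, with $D$ nilpotent on $S_0$ and invertible on $S_1$. The elements of $S_0$ are polynomials, and $\kappa$ vanishes on $S_1=DS_1$. By hypothesis there is thus a polynomial $p\in S_0$ with $\kappa(p)\neq0$.

\medskip
\underline{Every $b\in S_0$ with $\kappa(b)=0$ is a real constant.}
Otherwise, consider the last term of the sequence $b,Db,D^2b,\dots$ that is not a real constant. It has the form $\alpha+i\beta+i\gamma z$ with real coefficients and $(\beta,\gamma)\neq(0,0)$. By \eqref{O},
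\[
3\gamma\lambda'+(\beta+\gamma\xi)\lambda''=0\,.
\]

If $\gamma=0$, then $\lambda$ is affine and nonconstant. For $a=p$, the left-hand side of \eqref{E} is then a polynomial in $\xi,\eta$, while the right-hand side is not.

If $\gamma\neq0$, then after a translation of $\xi$ we have $\lambda=c_1+c_2\xi^{-2}$ with $c_2\neq0$. For $a=p$ and fixed $\eta$, the left-hand side of \eqref{E} is a Laurent polynomial in $\xi$. If $c_1\neq0$, then $\psi''$ has a pole at a nonzero complex value of $\xi$, which is impossible. So $c_1=0$, and \eqref{E} becomes
\[
c_2\im\,(\xi^2p''-3\xi p'+3p)=-\kappa(p)\,\xi^2\,.
\]
Let $p_2$ be the coefficient of $z^2$ in $p$. The terms of degree two give
\[
c_2(\xi^2+3\eta^2)\im p_2=\kappa(p)\,\xi^2\,.
\]
Hence $\kappa(p)=0$, again a contradiction.

Applying what we have just proved to $b=Da$, we see that every $a\in S_0$ has the form $\alpha+i\beta+i\gamma z$. In particular \eqref{O} holds with the coefficients of $p$ and with $\kappa=\kappa(p)\neq0$.

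\medskip
\underline{The space $S_1$ is zero.}
The map $a\mapsto(a,\bar a)$ extends to an injective complex linear map from $S_1\otimes\C$ into the space of pairs formed by a holomorphic and an antiholomorphic function. If $S_1\neq0$, then $D$ has an eigenvector in $S_1\otimes\C$, with an eigenvalue $ik$ where $k\in\C\setminus\{0\}$. The corresponding pair is $(c_+e^{kz},c_-e^{-k\bar z})$, with $(c_+,c_-)\neq(0,0)$.

Put $s=c_+e^{k\xi}-c_-e^{-k\xi}$. The complexification of \eqref{E} with $\kappa=0$ gives
\[
0=s\lambda''+3s'\lambda'+2s''\lambda=(s\lambda'+2s'\lambda)'\,.
\]
So $(s^2\lambda)'$ is a constant multiple of $s=s''/k^2$, and $s^2\lambda=c_1s'+c_2$ for constants $c_1,c_2$. Thus $\lambda$ is a nonconstant rational function of $e^{k\xi}$. It extends to a meromorphic function of $\xi\in\C$ with period $2\pi i/k$. Equation \eqref{O} holds for this extension, with $\psi'=\lambda'/\lambda$.

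Comparing \eqref{O} at $\xi$ and at $\xi+2\pi i/k$ gives $\gamma\lambda''=0$. A nonconstant periodic function is not affine, so $\gamma=0$. Then $\beta\lambda'+\kappa\lambda'/\lambda$ is constant. Taking residues and using $\kappa\neq0$, we see that $\lambda$ has no zeros or poles in $\C$. Therefore $\lambda=ce^{jk\xi}$ for an integer $j$, and $\psi''=0$. This contradiction shows that $S=S_0$, which proves the lemma. \qed

\end{document}
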